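\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Oldest-first multiple access with multiple departure\\ and densest packings of the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the order of transmissions affects the delay in spatial random multiple access with multiple departure, where a transmitted message removes all messages in a spherical cap of area $S$ around it. We study centralised protocols that let only the oldest messages contend and succeed with a constant probability $q$. If the number of arrivals per slot is geometric, we find exactly the mean delay and the stationary distribution of the messages that will be transmitted. As the input rate grows, these messages form a spherical code of the largest possible size, and the limiting mean delay is discontinuous in $S$. We then take any i.i.d.\ input with finite mean $\lambda$ and a positive probability of no arrivals, such as the Poisson input. We prove that, if $S\to0$ and then $\lambda/q\to\infty$, the mean delay is asymptotic to $\kappa/(qS)$, where the constant $\kappa=\pi(4\sqrt3-\pi)/15\approx0.793$ comes from the hexagonal packing.
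\end{abstract}

\section{Introduction}

When nearby sensors observe the same event, one delivered report makes the others redundant. Foss, Turlikov and Grankin \cite{FTG} modelled this by a slotted collision channel with \emph{multiple departure}: messages appear at uniform points of a sphere of unit area, and each success also removes every message within distance $r$ of the transmitted one. They proved stability results for ALOHA-type protocols. For the centralised ALOHA protocol with Poisson input, they conjectured that the mean delay has a finite limit as the input rate grows and asked for its value. They also stated the upper bound $e/S$ for this limit, where $S$ is the area of a cap of radius $r$. Estimates of the delay and of the age of information under multiple departure are the subject of \cite{BGT,BT}.

Under ALOHA, the successful message is chosen uniformly from those present. We ask what happens if \emph{the oldest message goes first}. For $r=0$ this changes nothing on average: each success removes one message, so, for a given success probability, the mean delay does not depend on the order. For $r>0$ the order determines where the successes occur, and hence how many messages they remove.

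We show that the oldest-first system is exactly solvable for geometric input (Theorems \ref{Th1} and \ref{Th2}). Although the protocol makes no use of locations, in heavy traffic it arranges its transmissions into a largest set of points with pairwise distances above $r$. Finding the size of such a set is a form of the Tammes problem \cite{FT}. For small $r$, the limiting delay is about $0.793$ times that of the youngest-first order (Theorem \ref{Th3}). Our main result, Theorem \ref{Th4}, obtains the same constant for general input, when $r\to0$ first and then the load grows. These results answer the oldest-first analogue of the question in \cite{FTG}. They do not settle the conjecture for ALOHA itself.

We use several known ideas. The reduction to the messages that will be transmitted extends the merging of requests for the same page in broadcast systems \cite{WA}, where being neighbours is an equivalence relation. In continuous time, the reduced queue is a version of the order independent loss queue, whose product form is known \cite{BK,GR}. Hard-core distributions also arise in loss networks \cite{Kel}, where exclusion is part of the model, and have been used to construct spherical codes \cite{JJP}. For general input we have no product form, and we adapt Holley's free energy method \cite{Hol} to a non-reversible queue.

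\section{The Model and the Class of Protocols}

We use the model of \cite{FTG}. The sphere has area $1$ and radius $R$, distances are Euclidean, and $0<r<2R$. A cap of radius $\rho\le 2R$ has area $\pi\rho^2$, so $S=\pi r^2$. The numbers $\xi_n$ of messages arriving in slots $n$ are i.i.d.\ with distribution $F$. We assume throughout that
$$
0<\lambda:=\E\xi_0<\infty \quad\mbox{and}\quad a:=\PP(\xi_0=0)>0 .
$$
The input is \emph{geometric} if $\PP(\xi_0=j)=\lambda^j/(1+\lambda)^{j+1}$ for $j\ge0$. The locations are independent and uniform. If exactly one message is sent in a slot, it departs together with all messages within distance $r$ of it. The arrivals of that slot are added afterwards. A message that arrives in slot $n$ and departs in slot $n+D$ has delay $D$.

Messages that arrive in the same slot form a \emph{generation}. Fix $q\in(0,e^{-1}]$. Under the \emph{oldest-first protocol} with parameter $q$, only the oldest generation present contends. If it has $g$ remaining members, each is sent independently with a probability $p$ such that
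$$
gp(1-p)^{g-1}=q .
$$
Such a $p$ exists, since the left-hand side is at least $e^{-1}$ at $p=1/g$. The protocol is centralised: it needs the age and the size of the oldest generation. For $q=e^{-1}$, its success probability is that of centralised ALOHA with a large backlog. We call $z=\lambda/q$ the \emph{load}.

We use the following equivalent description. Each generation is put in a uniformly random order on arrival, so that all messages are ordered. Each slot is an \emph{opportunity} with probability $q$, independently of everything else. At an opportunity, the first message present, if any, is transmitted.

A list $x=(x_1,\ldots,x_m)$ of points of the sphere is a \emph{code} if its pairwise distances exceed $r$. We write $m(x)$ for its length. Let $H_m$ be the set of codes of length $m$ and $v_m$ its product measure, with $v_0=1$. Let $M$ be the largest length of a code. The sets $H_m$ are open, so $v_m>0$ for $m\le M$. The caps of radius $r/2$ around the points of a code are disjoint, so
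$$
MS\le4 .
$$
For a point $y$, let $k(y,x)$ be the number of entries of $x$ within distance $r$ of $y$. Let $I(y,x)$ be the index of the first such entry, or $m(x)+1$ if there is none. Put
$$
\varphi(x)=\int{\bf 1}\{k(y,x)=0\}\,dy,\qquad
\psi(x)=\int\frac{dy}{k(y,x)+1},\qquad
\bar I(x)=\int I(y,x)\,dy .
$$

\section{Stability and the Stationary Distribution}

Scan the messages present from first to last, and call a message a \emph{leader} if no earlier leader lies within distance $r$ of it. Let $L_n$ be the list of locations of the leaders at the beginning of slot $n$. It is a code.

We define two Markov kernels on codes. The kernel $T$ deletes the first entry, if there is one. The kernel $A$ draws a uniform point $y$ and appends it to $x$ if $k(y,x)=0$.

\begin{lemma}\label{Lem1}
The list of leaders changes according to $T$ at each opportunity and according to $A$ at each arrival. A message that arrives at $y$ and finds the list $x$ departs at the $I(y,x)$-th opportunity after its arrival.
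\end{lemma}

{\sc Proof.} The first message is a leader and its neighbours are not. So its transmission removes exactly one leader, which is at distance more than $r$ from every message that stays. By induction along the scan, these messages keep their status. An arrival does not change the status of earlier messages either. Hence the next $m$ opportunities transmit $x_1,\ldots,x_m$, in this order. The new message departs with the first of them that lies within distance $r$ of it. If there is none, it is leader number $m+1$. \hfill$\Box$

\medskip
A protocol is \emph{stable} if the Markov chain of all messages present, grouped into successive generations, converges in total variation to a unique stationary distribution from every initial state. In the stationary regime, let $L^*$ be the list found by a typical message. That is, $\lambda\PP(L^*\in B)$ is the mean number of arrivals in one slot that find a list in $B$.

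\begin{theorem}\label{Th1}
(1) Every oldest-first protocol is stable.\\
(2) If the input is geometric then, in the stationary regime, both $L_n$ and $L^*$ have the distribution $\mu$ with density
$$
\mu(x)=\frac{z^{m(x)}}{\Xi}\quad\mbox{on }\ \bigcup_{m=0}^M H_m,\qquad \Xi=\sum_{m=0}^M z^mv_m .
$$
\end{theorem}

{\sc Proof.} (1) We use the regeneration argument of \cite{FTG}. By Lemma \ref{Lem1}, $M$ consecutive slots with opportunities and without arrivals empty the system, whatever its state. This event has probability $(aq)^M>0$, so the chain is uniformly ergodic. It also follows that the stationary chain can be constructed for all $n\in\mathbb Z$ as a function of the past arrivals and opportunities.

(2) The measures $\mu A$ and $\mu T$ have densities
$$
\mu(x)\bigl(1-\varphi(x)+z^{-1}{\bf 1}\{m(x)\ge1\}\bigr)
\quad\mbox{and}\quad
\mu(x)\bigl(z\varphi(x)+{\bf 1}\{m(x)=0\}\bigr).
$$
For the second formula, note that a point can be put in front of $x$ exactly when it can be appended to $x$. Since $\lambda=qz$, we get
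\begin{equation}\label{balance}
\lambda\,\mu(A-\Id)+q\,\mu(T-\Id)=0 .
\end{equation}
The kernel of one slot is $UG$, where
$$
U=\Id+q(T-\Id),\qquad
G=\sum_{j\ge0}\PP(\xi_0=j)A^j=\bigl(\Id-\lambda(A-\Id)\bigr)^{-1}.
$$
By \eqref{balance}, $\mu U=\mu(\Id-\lambda(A-\Id))$, and so $\mu UG=\mu$. The distribution of $L^*$ is $\mu U\sum_{j\ge0}\lambda^{-1}\PP(\xi_0>j)A^j$. For geometric input, $\lambda^{-1}\PP(\xi_0>j)=\PP(\xi_0=j)$, so this is again $\mu UG=\mu$. \hfill$\Box$

\section{Mean Delay for Geometric Input}

Let $D$ be the delay of a typical message in the stationary regime. By Lemma \ref{Lem1}, for any input,
\begin{equation}\label{delay}
q\,\E D=\E\bar I(L^*).
\end{equation}

\begin{theorem}\label{Th2}
Assume that the input is geometric.\\
(1) For all $r$ and $\lambda$,
$$
\E D=\frac1{q\,\Xi}\sum_{m=0}^M(m+1)z^m\int_{H_m}\psi(x)\,dx .
$$
(2) Fix $r$ and $q$, and let $\lambda\to\infty$. Then the stationary distribution of the leaders converges in total variation to the uniform distribution on the set $H_M$ of largest codes, and
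$$
\E D\to Z_r:=\frac{M+1}{q\,v_M}\int_{H_M}\psi(x)\,dx .
$$
(3) The function $r\mapsto Z_r$ is discontinuous at the radius for which $S=2/3$.
\end{theorem}

{\sc Proof.} Under $\mu$, given the set of entries, their order is uniformly random. If $k\ge1$ of the $m$ entries are within distance $r$ of $y$, the mean index of the first of them is $(m+1)/(k+1)$. This formula also gives $I(y,x)$ when $k=0$. So (1) follows from \eqref{delay} and Theorem \ref{Th1}. As $z\to\infty$, the terms with $m=M$ dominate, which gives (2).

For (3), let $\theta$ be the angular radius of the cap. The value $S=2/3$ corresponds to $\theta_*=\arccos(-1/3)$. Summing the tail probabilities of $I$, we get
\begin{equation}\label{tails}
qZ_r=\sum_{j=0}^{M}u_j ,
\end{equation}
where $u_j$ is the mean area left uncovered by the caps around the first $j$ entries of a uniform element of $H_M$. Here $u_0=1$, $u_1=1-S$ and $u_M=0$.

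The squared length of a sum of unit vectors is non-negative. Hence four points with pairwise angles at least $\theta_*$ form a regular tetrahedron, and five such points do not exist. So $M=3$ at $\theta=\theta_*$. By compactness, $M=4$ for $\theta$ slightly below $\theta_*$, and the largest codes approach regular tetrahedra as $\theta\uparrow\theta_*$.

Let $u(\alpha)$ be the area left uncovered by two caps of angular radius $\theta_*$ with centres at angle $\alpha$. It is the area of the intersection of two caps of angular radius $\pi-\theta_*>\theta_*/2$, so $u(\alpha)<u(\theta_*)$ for $\alpha>\theta_*$. By \eqref{tails}, $qZ_r<4/3+u(\theta_*)$ at $\theta=\theta_*$, while the lower limit of $qZ_r$ as $\theta\uparrow\theta_*$ is at least $4/3+u(\theta_*)$. \hfill$\Box$

\medskip
{\it Remark.} If $S\ge3/4$, then $M=2$ and $qZ_r=2-S$. As $S\uparrow1/2$, the largest codes approach regular octahedra. Almost every point lies in exactly three of the six hemispheres, so $qZ_r\to7/4$.

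\medskip
For comparison, define the \emph{youngest-first protocol} in the same way, with the youngest generation in place of the oldest. Put
$$
\eta=\frac{2\pi}{\sqrt3},\qquad
\kappa=\frac{\eta(8-\eta)}{20}=\frac{\pi(4\sqrt3-\pi)}{15}=0.793\ldots
$$

\begin{theorem}\label{Th3}
Assume that the input is geometric.\\
(1) Under the oldest-first protocol, $qSZ_r\to\kappa$ as $r\to0$.\\
(2) Under the youngest-first protocol, for every fixed $r$, the mean delay tends to $1/(qS)$ as $\lambda\to\infty$.
\end{theorem}

So, for $q=e^{-1}$, the bound $e/S$ stated in \cite{FTG} for ALOHA is exactly the youngest-first limit. The proof needs the following form of the optimality of the hexagonal packing.

\begin{lemma}\label{Lem2}
Let $r\to0$. Then $SM\to\eta$. Further, along any sequence of radii $r\to0$ and codes $x$ with $Sm(x)\to\eta$, we have $\eta\psi(x)\to\kappa$.
\end{lemma}

{\sc Proof.} We use two classical facts. First, in a planar set with pairwise distances at least $1$, every Voronoi cell has area at least $\sqrt3/2$, with equality only for a regular hexagon of inradius $1/2$ centred at its point \cite{FT}. Second, for a stationary planar point process of finite positive intensity, the intensity times the mean area of the typical Voronoi cell equals the probability that the process is non-empty \cite{LP}.

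Cover most of the sphere by finitely many small disjoint caps, and project into each a triangular lattice of spacing slightly above $r$. This gives $\liminf SM\ge\eta$.

Now take codes with $Sm(x)\to\beta>0$. Rotate each uniformly at random, map it to the tangent plane at a fixed pole by geodesic polar coordinates, and magnify by $1/r$. The number of points in any bounded set stays bounded, so a subsequence converges in distribution to a point process $\Pi$. It has distances at least $1$ and intensity $\beta/\pi$. It is stationary, since translations are limits of rotations. The two facts give $(\beta/\pi)(\sqrt3/2)\le1$, that is, $\beta\le\eta$. Hence $SM\to\eta$.

If $\beta=\eta$, then almost surely $\Pi$ is non-empty and all its cells are regular hexagons as above. So $\Pi$ is a triangular lattice of spacing $1$. The unit disc around a lattice point consists of six lattice triangles and six circular segments, whose arcs meet their chords at the angle $\pi/6$. Thus each triangle is covered by the discs of its three vertices, and contains three further segments with disjoint interiors. So almost every point of the plane lies in three or four discs.

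For a uniform $y$, the variable $k(y,x)$ converges in distribution to the number of points of $\Pi$ in the unit disc. This number is $3$ or $4$ and has mean $\eta$. Therefore
$$
\psi(x)\to\frac{4-\eta}{4}+\frac{\eta-3}{5}=\frac{8-\eta}{20}.
$$
The limit does not depend on the subsequence. \hfill$\Box$

\medskip
{\sc Proof of Theorem \ref{Th3}.} Lemma \ref{Lem2} shows that $S(M+1)\psi(x)\to\kappa$ uniformly over $x\in H_M$. This gives (1).

For (2), follow a typical message that arrives in slot $0$. Given an opportunity in slot $1$, it is transmitted itself with probability at most $1/\lambda$. Otherwise the transmitted message has an independent uniform location. Suppose that our message is still present at the beginning of a slot $n\ge2$. With probability $1-a$, a new generation has arrived in slot $n-1$, and then a success again occurs at an independent uniform location. So in every slot the conditional probability of departure lies between $(1-a)qS$ and $qS+q\max(a,1/\lambda)$. Since $a=1/(1+\lambda)$, both bounds tend to $qS$. \hfill$\Box$

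\section{Mean Delay for General Input}

We return to the oldest-first protocol. For general input, including the Poisson input, the proof of Theorem \ref{Th1}(2) does not apply. Nevertheless, the densest packing and the constant $\kappa$ persist.

\begin{theorem}\label{Th4}
For every $\varepsilon>0$ there is a number $z_0$, depending only on $\varepsilon$, with the following property. Let $q\in(0,e^{-1}]$, and let $F$ be any input distribution with $a>0$ and finite mean $\lambda\ge qz_0$. Then, in the stationary regime,
$$
\limsup_{r\to0}\E\,|Sm(L_0)-\eta|\le\varepsilon
\quad\mbox{and}\quad
\limsup_{r\to0}|qS\,\E D-\kappa|\le\varepsilon .
$$
\end{theorem}

The proof compares the system, over times of order $1/S$, with a continuous-time queue whose stationary distribution is $\mu$. We do not need that queue to reach equilibrium so quickly. We show only that, at some such time, it is close to equilibrium within small cells. At a high load, this forces a nearly densest packing.

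\medskip
{\sc Proof.} Fix $\delta\in(0,1/10)$, and fix $q$ and $F$ with $z\ge2$. The symbol $o(1)$ refers to $r\to0$ with these parameters fixed. The constants in $O(\cdot)$ are absolute.

\medskip
\emph{Step 1: reduction to $L_0$.}
Let $\varrho(x,x')$ be the smallest total number of entries that must be deleted from two codes to make them equal. This is a metric bounded by $2M$. Deleting one entry changes $I(y,x)$ by at most $1$ outside its cap, and by at most $M$ inside it. Hence
\begin{equation}\label{lip}
|m(x)-m(x')|\le\varrho(x,x'),\quad
|\varphi(x)-\varphi(x')|\le S\varrho(x,x'),\quad
|\bar I(x)-\bar I(x')|\le5\varrho(x,x') .
\end{equation}
Each list found by an arrival in slot $0$ is within distance $\min(\xi_0,2M)$ of $L_0$, and $\xi_0$ is independent of $L_0$. By dominated convergence, $S\,\E[\xi_0\min(\xi_0,2M)]\to0$. So we may replace $L^*$ by $L_0$ in the means of $S\bar I$ and $\varphi$, with error $o(1)$.

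Leaders arrive at rate $\lambda\E\varphi(L^*)$ and depart at rate at most $q$, so $\E\varphi(L^*)\le1/z$. Also $\varphi\ge(1-Sm)^+$. Using \eqref{delay}, we obtain
\begin{equation}\label{red}
qS\,\E D=S\,\E\bar I(L_0)+o(1),\qquad
\E\,(1-Sm(L_0))^+\le1/z+o(1).
\end{equation}

\medskip
\emph{Step 2: coupling with a continuous-time queue.}
Let $L'_t$, $t\ge0$, start from $L_0$ and change according to $A$ at rate $\lambda$ and according to $T$ at rate $q$. The identity \eqref{balance} does not involve $F$, and shows that $\mu$ is stationary for this process. We use the same sequence of arrival locations for $L$ and $L'$. We claim that, for every fixed $C$,
\begin{equation}\label{couple}
\sup_{t\le C/S}S\,\E\varrho(L_{\lfloor t\rfloor},L'_t)\to0 .
\end{equation}

In the slotted system, let $c_j$ be the number of opportunities, and $\beta_j$ the number of successes, before arrival number $j+1$. Let $\alpha_j$ be $m(L_0)$ plus the number of leaders among the first $j$ arrivals. Then $\beta_0=\min(\alpha_0,c_0)$ and $\beta_j=\min(\alpha_j,\beta_{j-1}+c_j-c_{j-1})$, so
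$$
\beta_j=c_j+\min\Bigl(0,\min_{i\le j}(\alpha_i-c_i)\Bigr).
$$
The same holds for the corresponding quantities $c'_j,\beta'_j,\alpha'_j$ of $L'$.

Put $J=\lceil\lambda C/S\rceil$ and $\chi=\max_{j\le J}|c_j-c'_j|$. Let $\Delta_j$ count those of the first $j$ arrivals that are leaders in exactly one system. Then $|\beta_j-\beta'_j|\le\Delta_j+2\chi$ for $j\le J$. The common leaders come in the same order in both systems, and the numbers of them already transmitted differ by at most $2\Delta_j+2\chi$. So the two lists found by arrival $j+1$ are within distance $3\Delta_j+2\chi$.

Condition on the times of all arrivals and opportunities. Given also the past, arrival $j+1$ increases $\Delta$ with probability at most $S(3\Delta_j+2\chi)$. Hence, for $j\le J$, the conditional mean of $3\Delta_j+2\chi$ is at most
$$
2\chi(1+3S)^j\le2\chi e^{3SJ}.
$$
By the strong law of large numbers, $c_j/j$ and $c'_j/j$ tend to $1/z$, so $S\chi\to0$ almost surely. For the same reason, in each system the number of arrivals and opportunities between time $t$ and arrival number $\lfloor\lambda t\rfloor+1$ is almost surely $o(1/S)$, uniformly in $t\le C/S$. Since $S\varrho\le8$, bounded convergence gives \eqref{couple}.

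The sequence $L_n$ is stationary. So, by \eqref{lip} and \eqref{couple}, we may replace $L_0$ by $L'_t$ in \eqref{red} and in $\E|Sm(L_0)-\eta|$, with an error that is $o(1)$ uniformly in $t\le C/S$.

\medskip
\emph{Step 3: the initial entropy.}
Let $h(t)=\KL(\mbox{law of }L'_t\,\|\,\mu)$, where $\KL$ is relative entropy. Let $Q$ be the number of arrivals from the slot of the $M$-th last opportunity before slot $0$ up to slot $-1$, inclusive. Then $\E Q=Mz$.

By Lemma \ref{Lem1}, $L_0$ is a sublist of the locations of these arrivals. Given $Q$, they are independent and uniform, so the conditional density of $L_0$ is at most $2^Q$. The density of $\mu$ is at least $1/\Xi$, and $\Xi\le(M+1)z^M$. By convexity of relative entropy,
\begin{equation}\label{h0}
h(0)\le Mz\ln2+\ln\bigl((M+1)z^M\bigr)\le C_0/S,
\end{equation}
where $C_0$ depends only on $z$.

\medskip
\emph{Step 4: cells and marks.}
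Take a maximal set of points with pairwise distances above $\ell r$, where $\ell\ge1$, and let $V_1,\ldots,V_N$ be its Voronoi cells. Writing $|\cdot|$ for area, we have
$$
|V_i|\le\ell^2S,\qquad N\le4/(\ell^2S).
$$
Let $V'_i$ and $V''_i$ be the sets of points at distance more than $r$ and more than $3r$, respectively, from the complement of $V_i$. Each cell is convex with perimeter $O(\ell r)$, so the sets $V''_i$ leave out a total area $O(1/\ell)$. We fix $\ell=\ell(\delta)$ so that this area is at most $\delta$ for all small $r$. A code has at most $4\ell^2$ points in $V'_i$, since their caps of radius $r/2$ are disjoint and lie in $V_i$.

From now on only the distribution of $L'_t$ matters. We construct this process as a single-server queue in which every message has an independent exponential service time of rate $q$. Mark each leader $x_i$ with the time $s_i$ remaining until its departure. Let $\widehat L_t$ be the set of marked leaders, and $W$ the largest mark, with $W=0$ for the empty set. The marks decrease at unit speed, and a point disappears when its mark reaches zero. A new leader receives the mark $W$ plus its service time.

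Given $L'_t$, the increments $s_1,s_2-s_1,\ldots$ are independent and exponential of rate $q$. Let $\widehat\mu$ be $\mu$ with marks attached in this way. Then $\widehat\mu$ is stationary, and $h(t)$ is also the relative entropy of $\widehat L_t$ with respect to $\widehat\mu$. On $H_m\times\{0<s_1<\dots<s_m\}$, the density of $\widehat\mu$ is
\begin{equation}\label{marked}
\Xi^{-1}z^mq^me^{-qs_m}=\Xi^{-1}\lambda^me^{-qW}.
\end{equation}

Put $\tau=5/(qS)$. If $0<W\le\tau$, let $\omega_i$ consist of the marked leaders located in $V'_i$, except the leader with mark $W$. Otherwise let all $\omega_i$ be empty. Let $Y$ consist of the remaining marked leaders. Note that $Y$ determines $W$.

Points of different sets $V'_i$ are more than $r$ apart. So \eqref{marked} shows that, under $\widehat\mu$, the $\omega_i$ are conditionally independent given $Y$. If $0<W\le\tau$, then $\omega_i$ is a Poisson process of intensity $\lambda$ on $V'_i\times(0,W)$, conditioned on its locations forming a code together with those of $Y$.

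Starting from $\widehat L_t$, keep $Y$ and replace the $\omega_i$ by independent samples $\widetilde\omega_i$ from these conditional distributions. Call the result $\widetilde L_t$, and put
$$
h_i(t)=\KL\bigl(\mbox{law of }(Y,\omega_i)\,\big\|\,\mbox{law of }(Y,\widetilde\omega_i)\bigr).
$$

\medskip
\emph{Step 5: loss of entropy.}
We claim that
\begin{equation}\label{loss}
h(t)-h(t+\tau)\ge b\sum_{i=1}^Nh_i(t),\qquad b=e^{-5z\ell^2}.
\end{equation}
Let $\mathcal A$ record the times, locations and service times of the arrivals in $(t,t+\tau]$. It is independent of $\widehat L_t$. Let $\mathcal E$ be the set of indices $i$ such that none of these arrivals falls in $V_i$. Then $\PP(i\in\mathcal E)=e^{-\lambda\tau|V_i|}\ge b$.

For $i\in\mathcal E$, the points of $\omega_i$ are at distance more than $r$ from all these arrivals. They never carry the largest mark, and they have departed by time $t+\tau$. So, for fixed $\mathcal A$, the state $\widehat L_{t+\tau}$ is a function of $Y$ and $(\omega_i)_{i\notin\mathcal E}$ only.

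Let $h_{\mathcal E}$ be the relative entropy of $(Y,(\omega_i)_{i\notin\mathcal E})$ with respect to its distribution under $\widehat\mu$, for fixed $\mathcal E$. Stationarity of $\widehat\mu$, joint convexity and the data processing inequality give $h(t+\tau)\le\E h_{\mathcal E}$.

Now add the variables $\omega_i$, $i\in\mathcal E$, one at a time and apply the chain rule. Under $\widehat\mu$, the distribution of $\omega_i$ given $Y$ and any other $\omega_j$ depends only on $Y$. By convexity, each added term is therefore at least $h_i(t)$. Thus $h(t)\ge h_{\mathcal E}+\sum_{i\in\mathcal E}h_i(t)$, and taking means proves \eqref{loss}.

Let $K=\lceil C_0\ell^2/(b\delta^2)\rceil$, which does not depend on $r$. Sum \eqref{loss} over $t=0,\tau,\ldots,(K-1)\tau$ and use \eqref{h0}. For one of these deterministic times $t$, we get $\sum_ih_i(t)\le\delta^2/(\ell^2S)$. We fix this $t$, to which Step 2 applies, and write $\widehat L$ and $\widetilde L$ for the two configurations. Let $m$ and $\widetilde m$ be their numbers of points.

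Let $\sigma_i$ be the total variation distance between the laws of $(Y,\omega_i)$ and $(Y,\widetilde\omega_i)$. The Pinsker and Cauchy--Schwarz inequalities give
\begin{equation}\label{tv}
\ell^2S\sum_i\sigma_i\le\ell^2S\Bigl(\frac N2\sum_ih_i(t)\Bigr)^{1/2}\le2\delta .
\end{equation}
Each $\omega_i$ has at most $4\ell^2$ points, so
\begin{equation}\label{count}
S\,|\E m-\E\widetilde m|\le8\delta .
\end{equation}

\medskip
\emph{Step 6: the density of leaders.}
Given $m$, the variable $qW$ has mean $m$ and variance $m$. Hence
\begin{equation}\label{work}
\E\,|qSW-Sm|\le S\sqrt M\to0 .
\end{equation}
Since $Sm\le4$, this gives $qS\,\E[W;W>\tau]\to0$. Together with \eqref{red} for $L'_t$ and Markov's inequality, it also gives
\begin{equation}\label{good}
\PP(1/2\le qSW\le5)\ge1-2/z-o(1).
\end{equation}

Take a largest set with pairwise distances above $(1+2\delta)r$. By averaging over rotations, we can place it so that a fraction at least $1-\delta$ of its points lies in $\bigcup_iV''_i$. Let $n_i\le4\ell^2$ be the number of its points in $V''_i$. By Lemma \ref{Lem2},
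$$
S\sum_in_i\ge(1-\delta)(1+2\delta)^{-2}\eta-o(1)\ge(1-5\delta)\eta-o(1).
$$
Move each of the $n_i$ points in $V''_i$ anywhere within its cap of radius $\delta r$. The resulting points are more than $r$ away from each other and from the complement of $V'_i$. So they are compatible with any $Y$ whose last leader lies outside $V'_i$.

Fix such a $Y$ with $1/2\le qSW\le5$, and put $w=\lambda SW\ge z/2\ge1$. Up to a common normalising factor, the conditional probability that $\widetilde\omega_i$ has $n$ points is at most $(w\ell^2)^n/n!$ for every $n$, and at least $(w\delta^2)^{n_i}$ for $n=n_i$. Therefore
$$
\PP(\widetilde\omega_i\mbox{ has fewer than }n_i\mbox{ points}\mid Y)
\le\frac{w^{n_i-1}e^{\ell^2}}{(w\delta^2)^{n_i}}\le\frac{2\Gamma}{z},
\qquad\Gamma=e^{\ell^2}\delta^{-8\ell^2}.
$$
Assume from now on that $z\ge z_0:=2\Gamma/\delta$, a number that depends only on $\delta$. Omitting the cell of the last leader loses at most $4\ell^2$ points. So, by \eqref{good},
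$$
S\,\E\widetilde m\ge(1-\delta)^2(1-5\delta)\eta-o(1).
$$
Both $Sm$ and $S\widetilde m$ are at most $SM=\eta+o(1)$. With \eqref{count} and \eqref{work}, this yields
\begin{equation}\label{dense}
\E|S\widetilde m-\eta|+\E|Sm-\eta|+\E|qSW-\eta|\le O(\delta)+o(1).
\end{equation}
By Step 2, the same bound holds for $\E|Sm(L_0)-\eta|$.

\medskip
\emph{Step 7: the delay.}
For a marked configuration, let $d(y,\cdot)$ be the smallest mark of a point within distance $r$ of $y$, or $W$ if there is none. Given $L'_t$, the mean of $q\,d(y,\widehat L)$ is $\min(I(y,L'_t),m)$, which differs from $I(y,L'_t)$ by at most $1$. By Steps 1 and 2,
$$
qS\,\E D=qS\,\E\int d(y,\widehat L)\,dy+o(1).
$$
If $W>\tau$, then $\widehat L=\widetilde L$, and otherwise $0\le d\le\tau$. For $y\in V''_i$, the value of $d(y,\cdot)$ depends only on $(Y,\omega_i)$. So \eqref{tv} gives
$$
\Bigl|\E\int d(y,\widehat L)\,dy-\E\int d(y,\widetilde L)\,dy\Bigr|
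\le\tau\Bigl(\delta+\sum_i|V_i|\sigma_i\Bigr)\le3\delta\tau .
$$

Suppose that $0<W\le\tau$. Given $Y$ and all locations in $\widetilde L$, the marks in the sets $\widetilde\omega_i$ are independent and uniform on $(0,W)$. Let $y\in\bigcup_iV''_i$ lie outside the cap of the last leader. Then the conditional mean of $d(y,\widetilde L)$ is $W/(k(y,\widetilde L)+1)$. The excluded points $y$ have area at most $\delta+S$. Since $qS\tau=5$ and $qS\,\E[W;W>\tau]\to0$, we obtain
$$
qS\,\E D=\E\bigl[qSW\psi(\widetilde L)\bigr]+O(\delta)+o(1)
=\eta\,\E\psi(\widetilde L)+O(\delta)+o(1),
$$
where the second equality uses \eqref{dense} and $0\le\psi\le1$.

Finally, put
$$
f(u)=\limsup_{r\to0}\ \sup\{|\eta\psi(x)-\kappa|:\ x\mbox{ is a code},\ Sm(x)\ge\eta-u\}.
$$
Lemma \ref{Lem2} and a diagonal argument show that $f(u)\to0$ as $u\downarrow0$. By \eqref{dense}, $\PP(S\widetilde m<\eta-\sqrt\delta)\le O(\sqrt\delta)+o(1)$. Hence
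$$
\limsup_{r\to0}|qS\,\E D-\kappa|\le f(\sqrt\delta)+O(\sqrt\delta).
$$
Choosing $\delta$ small in terms of $\varepsilon$ proves both statements. \hfill$\Box$

\medskip
{\it Remark.} Theorem \ref{Th4} does not assert that $qS\,\E D$ converges at a fixed load. The value of $z_0$ given by the proof is very large, and we do not claim that $\kappa$ is a good approximation at moderate loads.

\section{Conclusions}

Under multiple departure, the mean delay depends on the order of transmissions. With the oldest-first order, the messages that will be transmitted form a queue whose state is a spherical code. For geometric input, this gives an exact formula for the mean delay, and its heavy-traffic limit is an average over the largest codes. For any i.i.d.\ input with finite mean and $a>0$, the mean delay is asymptotic to $\kappa/(qS)$ when $r\to0$ and then the load grows.

We have not identified the heavy-traffic limit for Poisson input at a fixed radius. Two further problems are to obtain the same constant with a decentralised protocol, and to decide whether the random order of ALOHA gives a constant above or below $\kappa$.

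\end{document}
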